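# THE DETECTION LIMIT OF THE KERNEL COVARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much mutual information can escape an independence test based on the kernel covariance (KC) of Gretton, Herbrich and Smola, when the kernel is chosen as well as possible. For two variables with uniform marginals on a large $p\times p$ grid, and $m\ge p^6$ observations, the answer is of order $p^{4/3}/m$. No pair of kernels does better, and the delta kernel attains this order. The kernel mutual information (KMI) of the same authors reaches the optimal order $p/m$. We also treat densities on the torus with uniform marginals and Sobolev smoothness $s>2$, using translation invariant kernels with negligible spectrum beyond frequency $m^\omega$, where $1/(2s+1)<\omega<1/5$. Here the best order for the KC is $m^{-3s/(3s+2)}$, against $m^{-2s/(2s+1)}$ for the KMI. All these bounds are sharp up to constant factors.

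## 1. INTRODUCTION

A measure of dependence is useful to the extent that it separates weak dependence from sampling noise. Gretton, Herbrich and Smola [8] derive two such measures from the cross-covariance operator between two feature spaces. The kernel covariance (KC) is the largest singular value of this operator. The kernel mutual information (KMI), obtained by discretising the variables on a grid, uses all the singular values. For suitable kernels both vanish exactly at independence, so that property does not distinguish them. The same is true of the kernel canonical correlation (KCC) and kernel generalised variance of Bach and Jordan [3].

For a fixed kernel, the KC can be made arbitrarily small by placing the dependence at high frequency [9]. This is a defect of the kernel, and one may hope to remove it by adapting the kernel size to the number of observations, as [8] proposes. Such tuning does make tests based on the sum of squared singular values minimax optimal [2]. Work on the power of the largest singular value has concentrated on dependence of low rank, where it can outperform the chi-square test [10, 14]. We know of no published worst case rate for the KC with an optimised kernel.

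We determine this rate in two models with uniform marginals, and find that tuning cannot close the gap to the KMI. On a $p\times p$ grid with $m\ge p^6$, the smallest mutual information that the KC reliably detects is larger by a factor of order at least $p^{1/3}$, whatever the kernels. For smooth densities, and translation invariant kernels that are not too narrow, the KC loses a power of $m$. In both models an explicit kernel matches the lower bound.

The exponent has a simple explanation. Mutual information $I$, spread over all directions, inflates the normalised empirical covariance matrix by a relative amount of order $mI/p^2$. The Frobenius norm of this matrix has relative fluctuations of order $1/p$. Its largest singular value fluctuates on the Tracy–Widom scale $p^{-2/3}$. The main difficulty is to show that no kernel escapes this scale, since the universality results for weighted matrices in [18] assume a regularity of the weights that an arbitrary kernel need not have.

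Section 2 describes the two models. In Section 3, we define the tests, state the results, and reduce them to questions about Gaussian matrices. The lower bounds are proved in Section 4, and the matching upper bounds in Section 5.

## 2. INDEPENDENCE TESTING: PROBLEM STATEMENT

We observe $m$ i.i.d. pairs $(x_l,y_l)$ from a distribution $P$ with uniform marginals. Let $P_0$ be the product of these marginals, and write

$$\frac{dP}{dP_0}=1+g(x,y),\qquad g(x,y)=\sum_{i,j\ge1}\theta_{ij}\,e_i(x)e_j(y),\tag{2.1}$$

where $1,e_1,e_2,\dots$ is an orthonormal basis for the uniform law.

In the *grid model*, each variable takes $p$ values, and every $P$ with uniform marginals is allowed. In the *smooth model*, each variable lies on the circle $\mathbb R/\mathbb Z$, the basis is $e_{2l-1}=\sqrt2\cos2\pi lx$ and $e_{2l}=\sqrt2\sin2\pi lx$, and we require

$$\sum_{i,j}\max(i,j)^{2s}\theta_{ij}^2\le1 .\tag{2.2}$$

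We write $e=(e_1,\dots,e_D)^\top$, where $D=p-1$ on the grid and $D$ is even on the circle. In both cases $|e(x)|^2=D$ for every $x$.

The mutual information is $I(P)=\int(1+g)\log(1+g)\,dP_0$. Elementary bounds on the logarithm give

$$I(P)\le\|g\|_2^2,\qquad\text{and}\qquad I(P)\ge\tfrac13\|g\|_2^2\ \text{ if } |g|\le1 .\tag{2.3}$$

Fix $0<\alpha<\beta<1$. All tests are required to reject with probability at most $\alpha$ under $P_0$. The *detection limit* $\Delta$ of a test is the infimum of those $\delta$ for which it has power at least $\beta$ at every $P$ in the model with $I(P)\ge\delta$.

Our hard alternatives are built as follows. Let $\gamma\in\{1,4/3\}$. On the grid, assume $m\ge p^6$ and put $r_\gamma=p-1$. On the circle, assume $s>2$ and let $r_\gamma$ be the largest even integer with $r_\gamma^{2s+\gamma}\le m$. Suppose that

$$\theta\text{ vanishes outside its leading }r_\gamma\times r_\gamma\text{ block},\qquad\|\theta\|_F^2\le r_\gamma^{\gamma}/m .\tag{2.4}$$

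Then $|g|\le r_\gamma\|\theta\|_F\le1$, and (2.2) holds on the circle. Thus (2.1) defines a member of the model with $I(P)\ge\|\theta\|_F^2/3$.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\mathbf I$ is the identity, and $G$ is a matrix of independent standard normal variables. The positive constants $c,C$ may change from line to line, and depend at most on $\alpha,\beta,s$ and the parameter $\omega$ below.

## 3. THE KERNEL COVARIANCE AND MUTUAL INFORMATION TESTS

Let $K,L$ be the Gram matrices of the two samples under positive semidefinite kernels, and let $\tilde K,\tilde L$ be their centred versions. Up to the scaling of the first, the empirical KC and KMI of [8] are

$$J=\frac1m\lambda_{\max}(\tilde K\tilde L)^{1/2},\qquad M=-\frac12\log\det\Big(\mathbf I-\frac{\tilde K\tilde L}{\nu_x\nu_y}\Big).\tag{3.1}$$

Here $\nu_x,\nu_y$ are the smallest row sums of $K,L$. We set $M=\infty$ unless both are positive and $\lambda_{\max}(\tilde K\tilde L)<\nu_x\nu_y$.

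A *KC test* rejects when $J$ exceeds a threshold, and a *KMI test* when $M$ does. Kernels and thresholds may depend on $m$ and on the model, but are otherwise deterministic unless we say so. In the upper bounds, the threshold is the $(1-\alpha)$-quantile under $P_0$.

The *flat kernel* is $1+e(x)^\top e(x')$. On the grid it is a multiple of the delta kernel. On the circle it is the Dirichlet kernel, to which we apply (3.1) although it takes negative values.

**Theorem 1 (Detection limits on a grid).** *There is a $p_0(\alpha,\beta)$ such that the following hold in the grid model for $p\ge p_0$ and $m\ge p^6$.*

*(a) Every KC test, with any pair of kernels, has $\Delta\ge c\,p^{4/3}/m$. For $m\ge m_0(p,\alpha,\beta)$, this remains true when the kernels and threshold are arbitrary functions of the marginal counts.*

*(b) The KC test with the flat kernel has $\Delta\le C\,p^{4/3}/m$.*

*(c) The KMI test with the flat kernel has $\Delta\le C\,p/m$, and every test has $\Delta\ge c\,p/m$.*

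The second statement in (a) covers kernel sizes selected from the marginal samples, and thresholds taken from the permutation distribution. It also covers the regularised KCC, which is the KC of features normalised by their marginal sample covariances.

A continuous translation invariant kernel on the circle has the form $a_0^2+\sum_{j\ge1}a_j^2e_j(x)e_j(x')$, with $a_{2l-1}=a_{2l}\ge0$. We call it *$\omega$-admissible* if

$$\sum_{j>2\lceil m^\omega\rceil}a_j^2\le m^{-2}\max_{j\ge1}a_j^2 .\tag{3.2}$$

For large $m$, this includes every periodised Gaussian kernel of width at least $m^{-\omega}\log m$. When $\omega>1/6$, it therefore includes the usual width $m^{-1/6}$ for bivariate density estimation.

**Theorem 2 (Detection limits for smooth densities).** *Let $s>2$ and $1/(2s+1)<\omega<1/5$. The following hold in the smooth model for all large $m$.*

*(a) Every KC test with $\omega$-admissible kernels has $\Delta\ge c\,m^{-3s/(3s+2)}$.*

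*(b) The KC test with a suitable $\omega$-admissible flat kernel has $\Delta\le C\,m^{-3s/(3s+2)}$.*

*(c) The KMI test with a suitable $\omega$-admissible flat kernel has $\Delta\le C\,m^{-2s/(2s+1)}$, and every test has $\Delta\ge c\,m^{-2s/(2s+1)}$.*

Parts (a) and (b) are our contribution. The rates in (c) are those of the classical chi-square theory [12, 2], and we verify them for the KMI to complete the comparison.

We now reduce both theorems to Gaussian problems. Let $\bar e_x,\bar e_y$ be the sample means of $e(x_l),e(y_l)$, and define

$$Z=\sqrt m\,\Big(\frac1m\sum_l e(x_l)e(y_l)^\top-\bar e_x\bar e_y^\top\Big).$$

The KC is the norm of the empirical cross-covariance operator. If the feature maps are affine functions of $e$, as they always are on the grid, it follows that

$$\sqrt m\,J=\|AZB\|,\tag{3.3}$$

where the positive semidefinite matrices $A,B$ depend only on the kernels. The flat kernel gives $A=B=\mathbf I$. From now on, $\theta$ denotes the leading $D\times D$ block of coefficients.

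**Lemma 1 (Gaussian approximation).** *Fix $b>0$ and $\omega<1/5$. As $m\to\infty$,*

$$P(Z\in\mathcal C)-\Pr(G+\sqrt m\,\theta\in\mathcal C)\to0,$$

*uniformly over convex sets $\mathcal C$, over $D\le4m^\omega$, and over $P$ with $\|g\|_2^2\le bD^3/m$.*

*Proof.* We use two published bounds in $\mathbb R^d$.

- A sum of independent centred vectors $\xi_l$, with identity covariance, differs from the standard Gaussian on convex sets by at most $Cd^{1/4}\kappa\max(1,|\log\kappa|)$, where $\kappa^2=\sum_l\mathbb E|\xi_l|^4$ [6, Theorem 2.1].
- The points within distance $\rho$ of the boundary of a convex set have standard Gaussian measure at most $8d^{1/4}\rho$ [4].

Regard $W=e(x)e(y)^\top$ as a vector of dimension $d=D^2$. It has length $D$, mean $\theta$, and covariance $\Sigma=\mathbf I+\int g\,W\otimes W\,dP_0-\theta\otimes\theta$. Bessel's inequality gives

$$\|\Sigma-\mathbf I\|_F\le D\|g\|_2+\|g\|_2^2=O(D^{5/2}/\sqrt m)=o(1).$$

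By the first bound, we may replace $m^{-1/2}\sum_lW_l$ by $N(\sqrt m\,\theta,\Sigma)$, with error $O(D^{5/2}m^{-1/2}\log m)$. By Pinsker's inequality, replacing $\Sigma$ by $\mathbf I$ costs $O(\|\Sigma-\mathbf I\|_F)$.

Finally, $\mathbb E|\bar e_x|^2=\mathbb E|\bar e_y|^2=D/m$. The centring term of $Z$ therefore has Frobenius norm at most $\rho=Dm^{-1/2}\log m$, except with probability $1/\log m$. The second bound shows that it is negligible. ∎

## 4. LOWER BOUNDS ON THE DETECTION LIMIT

We first show that no choice of $A,B$ makes the Gaussian version of (3.3) more concentrated than the Tracy–Widom scale. The proof integrates by parts in the eigenvalue density, in the manner of the loop equations of [13]. The weights enter only through a term of known sign, which we discard. The underlying intuition, that a deformation can only push eigenvalues apart, comes from gap comparisons for non-intersecting Brownian motions [1].

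**Lemma 2 (Fluctuations for arbitrary weights).** *Let $G$ have at most $n$ rows and at most $n$ columns. For all matrices $A,B$ and all $t,\varepsilon>0$,*

$$\Pr\big(t\le\|AGB\|\le(1+\varepsilon)t\big)\le C\varepsilon\,n^{2/3},$$

*where $C$ is an absolute constant.*

*Proof.* By transposition, we may take $G$ to be $n\times r$ with $r\le n$. By polar decomposition and approximation, we may take $A,B$ to be positive definite.

*Step 1: the eigenvalue density.* Write $AG=QS^{1/2}$, with $Q^\top Q=\mathbf I$. In these coordinates, Lebesgue measure is proportional to $(\det S)^a\,dS\,dQ$, where $a=(n-r-1)/2$ and $dQ$ is uniform [16, Chapter 2]. The density of $AG$ is proportional to $\exp(-\frac12\operatorname{tr}Q^\top A^{-2}QS)$, whose exponent is linear in $S$.

The squared singular values $\mu_1>\dots>\mu_r>0$ of $AGB$ are the eigenvalues of $BSB$. Their density is therefore

$$f(\mu)\propto\prod_{i<j}(\mu_i-\mu_j)\prod_i\mu_i^a\;\Psi(\mu),\qquad\Psi(\mu)=\mathbb E\,e^{-\sum_i\mu_iY_i}.\tag{4.1}$$

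Here $Y$ is the diagonal of $\frac12O^\top B^{-1}Q^\top A^{-2}QB^{-1}O$, with $Q$ and the orthogonal matrix $O$ independent and uniform.

The vector $Y$ is exchangeable, and lies in a compact subset of $(0,\infty)^r$. Thus $\log\Psi$ is smooth, symmetric and convex. In particular, the quantities $F_i=-\partial_i\log\Psi$ satisfy

$$F_1\le F_2\le\dots\le F_r .\tag{4.2}$$

Put $U=-\log f$, and write $\mathcal D\zeta=\zeta\cdot\nabla U-\operatorname{div}\zeta$ for a vector field $\zeta$. Each field used below is smooth on the closed cone $\mu_1\ge\dots\ge\mu_r\ge0$ away from the origin, and is tangent to its walls. For each, $|\zeta|/|\mu|$ and $\nabla\zeta$ are polynomially bounded. Since $a>-1$ and $\Psi$ decays exponentially, $f\zeta$ has no flux through the walls, at the origin, or at infinity. Hence $\mathbb E\,\mathcal D\zeta=0$.

*Step 2: few eigenvalues lie near the largest.* For $0<\eta\le1$, set $z=1+\eta$ and

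$$u_i=\frac{\mu_i}{z\mu_1-\mu_i},\qquad S_k=\sum_iu_i^k,\qquad T_k=S_k+S_{k+1},\qquad\lambda=\frac{S_3}{S_2}.$$

Then $1/\eta=u_1>\dots>u_r>0$, so $\lambda\le1/\eta$ and $1+u_i\le2/\eta$. We have

$$\frac{u_i-u_j}{\mu_i-\mu_j}=\frac{(1+u_i)(1+u_j)}{z\mu_1},\tag{4.3}$$

and, for $i\ge2$,

$$\partial_iu_i=\frac{(1+u_i)^2}{z\mu_1},\qquad\partial_1u_i=-\frac{u_i(1+u_i)}{\mu_1}.$$

Consider the field $h_i=z\mu_1u_i^2(u_i-\lambda)$. Its entries sum to zero, and change sign at most once, from positive to negative. By (4.2), $\sum_ih_iF_i\le0$. The identity $\mathbb E\,\mathcal Dh=0$ therefore gives

$$\mathbb E\Big[\sum_{i<j}\frac{h_i-h_j}{\mu_i-\mu_j}+a\sum_i\frac{h_i}{\mu_i}+\operatorname{div}h\Big]\le0 .\tag{4.4}$$

The weights no longer appear inside the expectation. By (4.3), the $(i,j)$ term of the first sum is

$$(1+u_i)(1+u_j)\big(u_i^2+u_iu_j+u_j^2-\lambda(u_i+u_j)\big).$$

Summing over all pairs and removing the diagonal shows that the first sum is at least $\frac12T_1^2+T_0(T_2-\lambda T_1)-3T_1/\eta^2$. The second term in (4.4) equals $a(T_2-\lambda T_1)$. Moreover,

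$$T_2-\lambda T_1=S_2-\lambda S_1\ge-S_1/\eta,\qquad0\le T_0+a\le n+S_1 .$$

For the divergence, let $\lambda_i=\partial\lambda/\partial u_i=u_i(3u_i-2\lambda)/S_2$, so that $|\lambda_i|\le3u_i/(\eta S_2)$. Then

$$\operatorname{div}h=\sum_{i\ge2}(1+u_i)^2\big(3u_i^2-2\lambda u_i-u_i^2\lambda_i\big)+zu_1^2(u_1-\lambda)+zu_1^2\sum_{i\ge2}\lambda_iu_i(1+u_i).$$

The middle term is nonnegative. Each of the two sums involving $\lambda_i$ is at most $12/\eta^4$ in modulus, and what remains is at most $6T_1/\eta^2$ in modulus. Substituting in (4.4), we obtain

$$\tfrac12\,\mathbb ET_1^2\le\eta^{-1}\,\mathbb E(n+S_1)^2+9\eta^{-2}\,\mathbb ET_1+24\eta^{-4}.$$

Let $w(\eta)$ and $v(\eta)$ be the $L^2$ norms of $T_1$ and $n+S_1$ respectively. Solving the quadratic inequality yields

$$w(\eta)\le2\eta^{-1/2}v(\eta)+25\eta^{-2}.\tag{4.5}$$

Now $\partial_\eta S_1=-T_1/z$, and $S_1\le n$ at $\eta=1$. Minkowski's inequality and (4.5) give

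$$v(\eta)\le2n+\frac{25}\eta+\int_\eta^1\frac{2v(\tau)}{\sqrt\tau}\,d\tau .$$

By Grönwall's inequality, $v(\eta)\le e^4(2n+25/\eta)$. We now fix $\eta=n^{-2/3}$, so that (4.5) becomes

$$\mathbb ET_1^2\le Cn^{8/3}.\tag{4.6}$$

*Step 3: the largest eigenvalue is easily moved.* Take the field $\xi_i=\eta\mu_1u_i$, for which $\xi_1=\mu_1$. By (4.3), $\mathcal D\xi$ is smooth up to the walls. Direct differentiation gives the Bochner identity

$$(\mathcal D\xi)^2=\mathcal D\big((\mathcal D\xi)\xi\big)+\mathcal D\big((\nabla\xi)\xi\big)+\operatorname{tr}\big((\nabla\xi)^2\big)+\xi^\top(\nabla^2U)\xi .$$

The first two terms on the right have mean zero. Put $R=\sum_i(1+u_i)^2\le n+2T_1$. The Jacobian $\nabla\xi$ is triangular, with diagonal entries $1$ and $\eta(1+u_i)^2/z$ for $i\ge2$. The third term is thus at most $1+\eta^2R^2$. Since $\log\Psi$ is convex, the fourth is at most

$$\sum_{i<j}\Big(\frac{\xi_i-\xi_j}{\mu_i-\mu_j}\Big)^2+a\sum_i\frac{\xi_i^2}{\mu_i^2}\le\eta^2(R^2+nR).$$

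It follows from (4.6) that $\mathbb E(\mathcal D\xi)^2\le Cn^{4/3}$.

For smooth $\phi$ with $\phi$ and $\phi'$ bounded, we integrate the field $\phi(\log\mu_1)\xi$ by parts, and find

$$\mathbb E\,\phi'(\log\mu_1)=\mathbb E\big[\phi(\log\mu_1)\,\mathcal D\xi\big]\le Cn^{2/3}\sup|\phi| .$$

Letting $\phi'$ approach the indicator of an interval of length $2\log(1+\varepsilon)$ proves the lemma. ∎

In the smooth model, the kernel may use many more frequencies than an alternative can occupy. Applying Lemma 2 in dimension $D$ would then give the wrong exponent. We need a bound that depends only on the size of the block carrying the dependence.

**Lemma 3 (Dependence hidden in a block).** *Let $G,A,B$ be $D\times D$, with $A$ diagonal. Let $\Theta$ be independent of $G$, with i.i.d. $N(0,\varepsilon)$ entries in its leading $r\times r$ block and zeros elsewhere. For all $t>0$,*

$$\Pr\big(\|A(G+\Theta)B\|>t\big)\le\Pr\big(\|AGB\|>t\big)+C\varepsilon r^{2/3}+2e^{-r/8},$$

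*where $C$ is an absolute constant.*

*Proof.* Split $G$ into its first $r$ rows $G_1$ and its remaining rows $G_2$, and write $A=\operatorname{diag}(A_1,A_2)$. Condition on $G_2$, and put $V=t^2\mathbf I-B^\top G_2^\top A_2^2G_2B$. If $V$ has a negative eigenvalue, both norms exceed $t$. By Lemma 2, the smallest eigenvalue of $V$ is almost surely nonzero. We may thus suppose that $V\succ0$, and set $\tilde B=BV^{-1/2}$.

The event $\|AGB\|\le t$ is now the event $\|A_1G_1\tilde B\|\le1$. Its probability is that of $A_1HA_1\preceq\mathbf I$, where

$$H=\sum_j\sigma_j\,g_jg_j^\top .$$

Here the $g_j$ are independent standard Gaussian vectors in $\mathbb R^r$, and $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\tilde B^\top\tilde B$, padded with zeros.

Adding $\Theta$ gives the rows of $G_1$ covariance $\mathbf I+\varepsilon\Pi$, where $\Pi$ is a projection of rank $r$. This replaces $H$ by $H'=\sum_j(\sigma_j+d_j)g_jg_j^\top$, where the $\sigma_j+d_j$ are the ordered eigenvalues of $\tilde B^\top(\mathbf I+\varepsilon\Pi)\tilde B$. We have

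$$0\le d_j\le\varepsilon\sigma_j,\qquad\sum_{j>4r}d_j\le\varepsilon r\sigma_{4r}.\tag{4.7}$$

The first bound is monotonicity of eigenvalues. The second follows from Ky Fan's minimum principle, on taking the trace over the eigenvectors of $\tilde B^\top\tilde B$ with index above $4r$.

Write $H=H_1+H_2$, where $H_1$ contains the terms $j\le4r$. An $r\times4r$ standard Gaussian matrix has smallest singular value at least $\sqrt r/2$, except with probability $e^{-r/8}$ [5]. On this event, $H_1\succeq(r\sigma_{4r}/4)\,\mathbf I$.

A standard Gaussian matrix $\Gamma$ with $r$ rows satisfies $\|\Gamma\Lambda\|\le\|\Lambda\|_F+2\sqrt r\,\|\Lambda\|$ for any fixed $\Lambda$, except with probability $e^{-r/2}$ [7, 5]. Together with (4.7), these bounds give

$$\sum_{j>4r}d_j\,g_jg_j^\top\preceq9\varepsilon r\sigma_{4r}\,\mathbf I\preceq36\,\varepsilon H_1 .$$

Hence $H'\preceq(1+37\varepsilon)H_1+H_2$, except with probability $2e^{-r/8}$.

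Finally, condition on $H_2$ and put $V'=\mathbf I-A_1H_2A_1$. As before, only the case $V'\succ0$ matters. Suppose that $A_1H_1A_1\preceq V'$ holds but $(1+37\varepsilon)A_1H_1A_1\preceq V'$ fails. Then the matrix

$$V'^{-1/2}A_1\,[g_1,\dots,g_{4r}]\,\operatorname{diag}(\sqrt{\sigma_1},\dots,\sqrt{\sigma_{4r}})$$

has norm in $[(1+37\varepsilon)^{-1/2},1]$. By Lemma 2 with $n=4r$, this has probability at most $C\varepsilon r^{2/3}$. ∎

**Proof of Theorems 1(a) and 2(a).** Let $r=r_{4/3}$ and $\varepsilon=c_0r^{-2/3}$, where $c_0\le1/2$ will be chosen small. Draw $\Theta$ as in Lemma 3, and call it *typical* if $\varepsilon r^2/2\le\|\Theta\|_F^2\le2\varepsilon r^2$. This has probability at least $1-8/r^2$.

For typical $\Theta$, the matrix $\theta=\Theta/\sqrt m$ satisfies (2.4). It therefore defines a member $P_\Theta$ of the model with

$$I(P_\Theta)\ge\frac{c_0\,r^{4/3}}{6m}.$$

This is the order claimed in both theorems. It suffices to show that the average power over typical $\Theta$ is below $\beta$.

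Take $D=p-1$ on the grid, with a basis that diagonalises $A$. On the circle, take $D=2\lceil m^\omega\rceil$ and $A=\operatorname{diag}(a_1,\dots,a_D)$, and define $B$ likewise. If $A$ or $B$ vanishes, then $J=0$ and the power is at most $\alpha$. Otherwise, rescale so that $\|A\|=\|B\|=1$.

On the circle, the features with $1\le j\le D$ then have joint norm at most $\sqrt D$. By (3.2), those with $j>D$ have joint norm at most $1/m$. Thus

$$\big|\sqrt m\,J-\|AZB\|\big|\le\rho:=3\sqrt{D/m}.$$

The same bound holds on the grid by (3.3).

Let the test reject when $\sqrt m\,J>t$. Lemma 1 under $P_0$ gives $\Pr(\|AGB\|>t+\rho)\le\alpha+o(1)$. (On the grid we use $\omega=1/6$, and $o(1)$ refers to $p\to\infty$.) Since $\|AGB\|$ dominates the modulus of a standard normal variable, $t$ is bounded away from zero. Applying Lemmas 1, 3 and 2 in turn, the average power is at most

$$\begin{aligned}\Pr\big(\|A(G+\Theta)B\|>t-\rho\big)+o(1)&\le\Pr\big(\|AGB\|>t-\rho\big)+Cc_0+o(1)\\&\le\alpha+Cc_0+C\rho D^{2/3}+o(1).\end{aligned}$$

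As $\rho D^{2/3}\to0$, a small $c_0$ makes this less than $\beta$.

It remains to allow dependence on the marginal counts $N$ in the grid model. Fix $p$, and consider any sequence of such tests as $m\to\infty$. Each accepts when $Z$ lies in a convex set $\mathcal C_N=\{X:\|A_NXB_N\|\le t_N\}$.

Under $P_0$ and given $N$, the two samples are paired by a uniform permutation. Hoeffding's combinatorial central limit theorem [11], applied to each linear functional of $Z$, shows that $Z$ converges conditionally in law to $G$ whenever the marginal frequencies tend to uniform. Weak convergence to an absolutely continuous limit is uniform over convex sets [17]. Hence, for bounded continuous $\psi>0$,

$$\mathbb E_0\big[\psi(Z)\,1\{Z\in\mathcal C_N\}\big]=\mathbb E\big[\psi(G)\,1\{G\in\mathcal C_N\}\big]+o(1),\tag{4.8}$$

where $N$ has its law under $P_0$ and is independent of $G$.

By Taylor expansion, the likelihood ratio of the sample under $P_\Theta$ is $\ell(Z)+o_{P_0}(1)$, where $\ell(Z)=\exp(\langle\Theta,Z\rangle-\|\Theta\|_F^2/2)$. We apply (4.8) with $\psi=\min(\ell,k)$, and let $k\to\infty$. For each fixed $\Theta$, this gives

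$$P_\Theta(\text{accept})\ge\Pr(G+\Theta\in\mathcal C_N)-o(1).$$

For random $\Theta$, the matrix $G+\Theta$ has the law of $\sqrt{1+\varepsilon}\,G$. By dominated convergence and Lemma 2, the average acceptance probability over typical $\Theta$ is at least $\Pr(G\in\mathcal C_N)-Cc_0-8/r^2-o(1)$. Finally, (4.8) with $\psi=1$ gives $\Pr(G\in\mathcal C_N)\ge1-\alpha-o(1)$. The average power is again below $\beta$. ∎

## 5. UPPER BOUNDS ON THE DETECTION LIMIT

We must now show that *every* sufficiently large signal moves the top singular value, whatever its rank. We use a test vector for the bidiagonal form of the matrix, as Ledoux and Rider [15] do for pure noise. The additional point is that the first $n^{1/3}$ steps of the reduction cannot exhaust the signal, so each of them gains from it.

**Lemma 4 (Signals of arbitrary rank).** *For all $t>0$ and $\beta'<1$, there are $\Lambda_0,n_0$ with the following property. If $n\ge n_0$, and $\Theta$ is a fixed $n\times n$ matrix with $\|\Theta\|_F^2\ge\Lambda_0n^{4/3}$, then*

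$$\Pr\big(\|G+\Theta\|>2\sqrt n+tn^{-1/6}\big)\ge\beta' .$$

*Proof.* Put $X=G+\Theta$ and $F=\|\Theta\|_F^2=\Lambda n^{4/3}$. We have $\|G\|\le3\sqrt n$ except with probability $e^{-n/2}$ [5]. The triangle inequality then settles the case $\|\Theta\|>6\sqrt n$, so we assume $\|\Theta\|\le6\sqrt n$.

Let $k=\lceil n^{1/3}\rceil$, and fix a unit vector $v_0$. Write $X_j=X$ for odd $j$ and $X_j=X^\top$ for even $j$, and define $\Theta_j$ likewise. Let $\Pi_j$ project onto the orthogonal complement of $v_{j-2},v_{j-4},\dots$. For $1\le j\le k$, define lengths $\ell_j$ and unit vectors $v_j$ by

$$\ell_jv_j=\Pi_jX_jv_{j-1}=g_j+b_j,\qquad b_j=\Pi_j\Theta_jv_{j-1}.$$

Each step observes $G$ on a subspace of matrices that is determined by the earlier observations, and is orthogonal to the subspaces already observed. Given the past, $b_j$ is therefore known, and $g_j$ is standard Gaussian on the range of $\Pi_j$, which has dimension at least $n-k$.

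By the Gaussian Poincaré inequality, $\ell_j$ has conditional variance at most one. Since $|b_j|^2\le36n$, its conditional mean is at least

$$\sqrt{n-k-1+|b_j|^2}\ \ge\ \sqrt n-\frac{k+1}{\sqrt n}+\frac{|b_j|^2}{8\sqrt n}.\tag{5.1}$$

We next bound the $b_j$ from below. We have $b_{j+1}=N_j(g_j+b_j)/\ell_j$, where $N_j=\Pi_{j+1}\Theta_{j+1}\Pi_j$ is known before step $j$. The two projections remove $j$ dimensions in all. Hence $\|N_j\|_F^2\ge F-36nk\ge F/2$ once $\Lambda\ge144$.

By Anderson's inequality, a shift cannot increase the Gaussian measure of a symmetric convex set. Together with Chebyshev's inequality, this gives, conditionally on the past,

$$\Pr\big(|N_j(g_j+b_j)|^2\le F/4\big)\le\Pr\big(|N_jg_j|^2\le\tfrac12\|N_j\|_F^2\big)\le\frac{8\|N_j\|^2}{\|N_j\|_F^2}\le\frac{576\,n}{F}.$$

Also $\ell_j\le9\sqrt n$ whenever $\|G\|\le3\sqrt n$. A union bound shows that, except with probability $1152/\Lambda+e^{-n/2}$,

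$$|b_j|^2\ge\frac F{324\,n}\qquad(2\le j\le k).\tag{5.2}$$

The odd $v_j$ are orthonormal, as are the even $v_j$. Between these two systems, $X$ is bidiagonal with entries $\ell_j$. Take $w_j=\sin(\pi j/k)$, and test $X$ on the vectors $\sum_{j\text{ odd}}w_jv_j$ and $\sum_{j\text{ even}}w_jv_j$. The product of their lengths is at most $k/4$, so

$$\|X\|\ge\sum_{j=2}^kc_j\ell_j,\qquad c_j=\frac4k\,w_{j-1}w_j\ge0,\qquad\sum_jc_j=2\cos\frac\pi k .$$

Let $Y$ be the martingale obtained by subtracting the conditional means in this sum. Then $\mathbb EY^2\le\sum_jc_j^2\le8n^{-1/3}$. On the event (5.2), inequality (5.1) yields

$$\|X\|\ge2\sqrt n+(c\Lambda-C)\,n^{-1/6}+Y,$$

with absolute constants. For large $\Lambda_0$, Chebyshev's inequality completes the proof. ∎

**Proof of parts (b) and (c) of both theorems.** Let $\gamma=4/3$ for the KC and $\gamma=1$ for the KMI. We use the flat kernel, with $D=p-1$ on the grid and $D=2\lceil m^{1/(2s+\gamma)}\rceil$ on the circle. In each case, the claimed detection limit is of order $D^\gamma/m$.

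Suppose that $I(P)\ge2\Lambda D^\gamma/m$, where $\Lambda\ge1$ is a large constant. On the circle, the squared coefficients outside the leading block sum to at most $D^{-2s}\le D^\gamma/m$. By (2.3), in both models,

$$\|\theta\|_F^2\ge\tfrac12\|g\|_2^2\ge\Lambda D^\gamma/m .\tag{5.3}$$

We first bound the thresholds. For a $D\times D$ matrix $G$ and $0<\varepsilon\le1$, Theorem 2 of [15] gives

$$\Pr\big(\|G\|^2\ge4D(1+\varepsilon)\big)\le Ce^{-D\varepsilon^{3/2}/C}.$$

By Lemma 1, the threshold for $\sqrt m\,J=\|Z\|$ is thus at most $2\sqrt D+CD^{-1/6}$.

For the KMI, put $\tau=\nu_x\nu_y/m^2$. When $M$ is finite, the singular values $s_i$ of $Z$ satisfy

$$2mM=-m\sum_i\log\Big(1-\frac{s_i^2}{m\tau}\Big).$$

We have $|\nu_x/m-1|\le\sqrt D\,|\bar e_x|$, and likewise for $\nu_y$. Both are therefore positive, with $|\tau-1|\le1/D$, except with probability $O(D^4/m)=o(1)$. On this event,

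$$2mM\ge(1-1/D)\|Z\|_F^2,\qquad\text{and}\qquad2mM\le(1+3/D)\|Z\|_F^2\ \text{ if }\|Z\|_F^2\le2D^2 .\tag{5.4}$$

The variable $\|G+\Theta\|_F^2$ has mean $D^2+\|\Theta\|_F^2$ and variance $2D^2+4\|\Theta\|_F^2$. Taking $\Theta=0$ and using Lemma 1, we find that the threshold for $2mM$ is at most $D^2+CD$.

We now bound the power. Let $\beta'=(1+\beta)/2$ and $b=(3+4/(1-\beta))^2$.

If $\|g\|_2^2\le2bD^3/m$, Lemma 1 applies with $\Theta=\sqrt m\,\theta$, and $\|\Theta\|_F^2\ge\Lambda D^\gamma$ by (5.3). Lemma 4 then gives the KC power at least $\beta'-o(1)$. For the KMI, Chebyshev's inequality gives $\|Z\|_F^2>D^2+\Lambda D/2$ with probability at least $\beta'-o(1)$, and (5.4) implies rejection.

If $\|g\|_2^2>2bD^3/m$, then $\sqrt m\,\|\theta\|_F\ge\sqrt b\,D^{3/2}$. Since $\mathbb E\|Z-\sqrt m\,\theta\|_F\le2D$ for every $P$, we have $\|Z\|_F\ge3D^{3/2}$ with probability at least $\beta'$. In that case $\|Z\|\ge3\sqrt D$. Both tests again reject with probability at least $\beta'-o(1)$, which proves the upper bounds.

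For the lower bound on all tests, we use the second moment method of [12]. Let $r=r_1$. Give the leading $r\times r$ block of $\theta$ independent random signs and equal moduli, with $\|\theta\|_F^2=c_1r/m$ and $c_1\le1$. Then (2.4) holds, so $I(P)\ge c_1r/(3m)$. With $\theta'$ an independent copy, the averaged likelihood ratio has second moment

$$\mathbb E\big(1+\langle\theta,\theta'\rangle\big)^m\le\mathbb E\,e^{m\langle\theta,\theta'\rangle}\le e^{c_1^2/2}.$$

The average power of any test is thus at most $\alpha+(e^{c_1^2/2}-1)^{1/2}$, which is less than $\beta$ for small $c_1$. ∎

Table 1 collects the results.

**Table 1.** Order of the smallest mutual information that is always detected, under the assumptions of Theorems 1 and 2.

| Model | Kernels allowed | Best KC test | KMI with a flat kernel (optimal) |
|---|---|---|---|
| $p\times p$ grid, $m\ge p^6$ | all | $p^{4/3}/m$ | $p/m$ |
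| smoothness $s>2$ | $\omega$-admissible | $m^{-3s/(3s+2)}$ | $m^{-2s/(2s+1)}$ |

## 6. CONCLUSIONS

We have determined, up to constants, how far the choice of kernel can improve the KC as a test of independence in two models. On a grid, the best KC test loses a factor $p^{1/3}$ to the KMI. For smooth densities, the best KC test with admissible kernels loses a power of the sample size. Within these classes, the gain from using all the singular values cannot be recovered by tuning the kernel.

The upper bounds assume uniform marginals, while the lower bounds carry over to any larger class of distributions. We have not treated grids with $m<p^6$, kernels on the circle that are not admissible, or kernels selected using the pairing of the observations. The results concern testing, and make no claim about the accuracy of demixing in independent component analysis.
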